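# One Model for All Long-Run Objectives in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent explores an unknown communicating Markov decision process (MDP) along one trajectory, without rewards or resets, and returns a model. We determine, up to logarithmic factors, how long it must explore before the model can be trusted for every long-run task. With $S$ states, $A$ actions, diameter $D$ and at most $\Gamma$ successors per state-action pair, the answer is $\widetilde\Theta(D\Gamma SA/\epsilon^2)$ steps. The model then yields $\epsilon$-optimal behavior simultaneously for all rewards and for all Lipschitz functions of the long-run visit frequencies. For rewards, ordinary planning in the model suffices. For nonlinear objectives, we build a controller that corrects the whole vector of frequencies with $O(\log(S/\epsilon))$ bits of memory, by restarting one policy at several time scales. Memory is necessary for this rate: if controllers have between $1$ and $\log_2S-O(1)$ bits, the sample complexity is $\widetilde\Theta(D\Gamma SA/\epsilon^3)$. The lower bounds hold even with a generative model.

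## 1 INTRODUCTION

A model of an environment is useful because it can be learned once and reused for tasks that are specified later. With this motivation, Tarbouriech et al. (2020) introduced *active model estimation* (ModEst), in which an agent steers one trajectory so as to estimate every transition distribution in $\ell_1$-norm. Their setting is undiscounted and has no resets, so a state cannot be discarded for being hard to reach. Their guarantees require ergodicity. Tarbouriech et al. (2021) removed this requirement and obtained a leading term $\widetilde O(D\Gamma SA/\epsilon^2)$, and Gu et al. (2026) studied related allocation criteria.

These results leave open the cost of a model that is good enough to act on. A simulation lemma (Kearns and Singh, 2002) loses a factor $D$ when it converts $\ell_1$ error into average reward. This route gives a leading term $\widetilde O(D^3\Gamma SA/\epsilon^2)$, and it covers only rewards. Many tasks are nonlinear in the visit frequencies, such as imitation, fairness among several rewards, and coverage (Hazan et al., 2019; Cheung, 2019).

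Sharper results exist for neighboring problems. Reward-free exploration is well understood with finite horizons and resets (Jin et al., 2020; Ménard et al., 2021). For a single average reward known in advance, Wang (2026) answered a question of Tuynman et al. (2024) by attaining $\widetilde O(DSA/\epsilon^2)$ steps, plus a start-up term, from one trajectory. Wei et al. (2025) treat one known constraint with a generative model. They return a lottery over policies, so their constraint holds on average over the initial draw.

In this paper we consider all objectives at once and require them to be met on almost every trajectory. Our contributions are the following. **1)** We measure a model by the largest rate at which any policy gathers evidence against it. A simple algorithm brings this rate below $\kappa$ in $\widetilde O(\Gamma SA/\kappa)$ steps, for any $\kappa\le1/(12D)$. **2)** We deduce the minimax complexity $\widetilde\Theta(D\Gamma SA/\epsilon^2)$ of undiscounted, reset-free, reward-free exploration. **3)** We show that the same budget serves every Lipschitz objective, through a controller with logarithmically many bits. **4)** We prove that no controller with $\log_2S-O(1)$ bits can do this, and we find the exact polynomial price of such small memory.

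## 2 PROBLEM FORMULATION

Consider an MDP with $S\ge2$ states, $A$ actions and an unknown kernel $p$. We write $x=(s,a)$ for a pair, $p_x$ for its next-state distribution, and $p_xf:=\sum_{s'}p_x(s')f(s')$. Let $\Gamma(x)$ be the support size of $p_x$, and let $d:=\sum_x\Gamma(x)$. The diameter is at most $D$ if every state can be reached from every other in at most $D$ expected steps. The set of stationary state-action distributions is
$$\Lambda^{(p)}:=\Big\{\lambda\in\Delta(\mathcal S\times\mathcal A):\ \sum_a\lambda(s,a)=\sum_x\lambda(x)p_x(s)\ \ \forall s\Big\}.$$
An *objective* is a function $F:\Delta(\mathcal S\times\mathcal A)\to\mathbb R$ that is $1$-Lipschitz in $\ell_1$-norm. It need not be concave. A reward $r\in[0,1]^{\mathcal S\times\mathcal A}$ gives the objective $\langle\lambda,r\rangle$.

A *$b$-bit controller* has a memory $z_t$ with at most $2^b$ values. It draws $a_t$ from a distribution determined by $(s_t,z_t)$, and $z_{t+1}$ from one determined by $(s_t,z_t,a_t,s_{t+1})$. These distributions are arbitrary and are fixed before deployment. Stationary policies are the case $b=0$. Since $(s_t,z_t)$ is a finite Markov chain, the empirical state-action frequencies converge almost surely to some $\lambda_\infty\in\Lambda^{(p)}$. The controller is *$\epsilon$-optimal* for $F$ if, from every initial state,
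$$F(\lambda_\infty)\ge\max_{\lambda\in\Lambda^{(p)}}F(\lambda)-\epsilon\quad\text{almost surely.}$$

**Definition 1.** An agent explores for at most $n$ steps and then outputs a map from objectives to $b$-bit controllers. It *succeeds* if every objective is mapped to an $\epsilon$-optimal controller. The sample complexity $\mathcal C_b(\epsilon)$ is the least $n$ for which some agent succeeds with probability at least $9/10$ on every MDP with at most $S$ states, $A$ actions, diameter at most $D$ and $\max_x\Gamma(x)\le\Gamma$. We write $\mathcal C^{\rm lin}_b(\epsilon)$ when only rewards are considered.

**Discussion.** Some limit on memory is needed for the question to concern the model. Over an infinite horizon, an unrestricted controller could ignore the data and learn during deployment. On the other hand, memory is unnecessary when $p$ is known. Mixing an optimal $\lambda$ with a little of a positive element of $\Lambda^{(p)}$ gives an irreducible stationary policy that is nearly optimal. Any need for memory below is therefore caused by model error.

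We can now state the main result. Throughout, $c$ and $C$ are positive universal constants, and $\widetilde O,\widetilde\Theta$ hide powers of $\log(SAD/\epsilon)$.

**Theorem 1.** *Let $A\ge2$, $S\ge C$, $3\le\Gamma\le S$, $D\ge C\log S$ and $\epsilon\le c$.*

1. *For rewards, $\mathcal C^{\rm lin}_0(\epsilon)=\widetilde\Theta(D\Gamma SA/\epsilon^2)$.*
2. *If $1\le b\le\log_2S-C$, then $\mathcal C_b(\epsilon)=\widetilde\Theta(D\Gamma SA/\epsilon^3)$.*
3. *If $b\ge C\log(S/\epsilon)$, then $\mathcal C_b(\epsilon)=\widetilde O(D\Gamma SA/\epsilon^2)$. For every $b\le cS$,*
$$\mathcal C_b(\epsilon)\ \ge\ \mathcal C_b^{\rm lin}(\epsilon)\ \ge\ c\,\frac{DSA}{\epsilon^2}\min\Big\{\Gamma,\frac S{b+1}\Big\}.$$

Where both bounds in part 3 apply, they match up to logarithms if $b$ is polylogarithmic or if $b\Gamma\le S$.

### 2.1 A Surrogate Measure of Model Error

For a model $q$, let $k(x):=\mathrm{KL}(p_x\|q_x)$ and
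$$\mathcal K(p,q):=\max_{\mu\in\Lambda^{(p)}}\sum_x\mu(x)k(x).$$
This is the largest long-run excess log-loss that a policy can inflict on the model. It demands the most accuracy at pairs that can be visited often, and these are also the cheapest to sample. Criteria that take a worst case over policies have been used in episodic and discounted problems (Chen et al., 2022; Dann et al., 2026).

All our upper bounds rest on two facts. The first is a one-step form of the variational inequality of Donsker and Varadhan (1975).

**Lemma 1.** *(a) For every pair $x=(s,a)$ and every positive function $u$ on $\mathcal S$,*
$$p_x\log u-\log u(s)\le k(x)+\frac{q_xu-u(s)}{u(s)}.$$
*(b) Suppose $\mathcal K(p,q)\le\kappa$. For every history-dependent policy run in $p$ and every, possibly randomized, stopping time $\tau$ with finite mean,*
$$\mathbb E\sum_{t<\tau}k(x_t)\le\kappa(\mathbb E\tau+D).$$

Taking $\tau=1$ in (b) and using Pinsker's inequality gives $\max_x\|p_x-q_x\|_1\le2\sqrt{D\kappa}$. Thus $\mathcal K$ also controls both error measures of ModEst.

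## 3 LEARNING THE MODEL

### 3.1 Estimates and Confidence Bounds

Let $N=N(x)$ be the number of visits to $x$, let $N(x,s')$ count the observed transitions, and let $\widehat\Gamma(x)$ be the number of distinct observed successors. We *refresh* the pair $x$ whenever $N+1$ reaches a power of two, including at $N=0$. A refresh sets
$$q_x(s'):=\frac{N(x,s')+1/S}{N+1},\qquad \beta(x):=\frac{24(\widehat\Gamma(x)+1)\ell^2}{N+1},\qquad \ell:=\log\frac{2SA(N+1)}\delta .$$

**Lemma 2.** *With probability at least $1-\delta/2$, we have $k(x)\le\beta(x)$ for all pairs at all times.*

### 3.2 The Algorithm

Let $\xi(x):=\min\{1,16\beta(x)\}$, and let $V:\mathcal S\to[0,1]$ be the unique solution of
$$V(s)=\max_a\big\{\xi(s,a)+(1-\xi(s,a))(1-\kappa)\,q_{s,a}V\big\}.\tag{1}$$
If $\xi(x)$ is read as the chance of a surprise at $x$, then $V$ is the largest probability of a surprise within a geometric horizon of mean $1/\kappa$.

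> **Algorithm 1.** *Input:* $\kappa\in(0,1/2]$ and $\delta\in(0,1)$.
>
> For $t=0,1,\dots$:
> 1. If some pair has just been refreshed, solve (1).
> 2. If $V(s_t)\le1/2$, stop and return $q$.
> 3. Otherwise take a maximizing action in (1) at $s_t$ and update the counts.

The explore-or-stop principle goes back to Kearns and Singh (2002), the doubling schedule to Jaksch et al. (2010), and reward-free bonuses of order $1/N$ to Ménard et al. (2021). Wang (2026) showed that inverse-count exploration avoids an extra factor $D$ for navigation in the single-reward problem.

### 3.3 Sample Complexity

**Theorem 2.** *With probability at least $1-\delta$, Alg. 1 stops within*
$$O\Big(\frac d\kappa\log^4\frac{SA}{\kappa\delta}\Big)$$
*steps and, if $D\kappa\le1/12$, its output satisfies $\mathcal K(p,q)\le\kappa$.*

The algorithm does not need to know the supports, and $d\le\Gamma SA$. The diameter does not appear in the running time. It is used only to extend a certificate obtained at the last state to the whole MDP.

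## 4 ACTING ON THE MODEL

The results of this section hold for any simulator that satisfies the following condition, however it was obtained.

**Assumption 1.** All entries of $q$ are positive, $\mathcal K(p,q)\le\kappa$, and $\alpha:=\sqrt{D\kappa}$ satisfies $0<\alpha^2\le1/12$.

### 4.1 Navigation and Rewards

To *travel* to a state means to follow the model's shortest-path policy to that state until arrival.

**Lemma 3.** *Under Asm. 1, the diameter of $q$ is at most $2D$. In $p$, traveling between any two states takes at most $5D$ expected steps.*

For $\gamma<1$, we normalize discounted values by $1-\gamma$. The case $\gamma=1$ denotes the average reward.

**Proposition 1.** *Under Asm. 1, for every reward and every $\gamma\in(0,1]$, any optimal stationary policy of $q$ is $7\alpha$-optimal in $p$ from every state. Moreover, every element of $\Lambda^{(p)}$ is within $\ell_1$-distance $7\alpha$ of $\Lambda^{(q)}$.*

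By the second statement, a maximizer $\lambda$ of $F$ over $\Lambda^{(q)}$ has nearly optimal value. It remains to reproduce $\lambda$ in the real MDP.

### 4.2 Restarts at Several Time Scales

Fix $\lambda\in\Lambda^{(q)}$. Let $\nu$ be its state marginal, which is positive, and let $\pi(a|s):=\lambda(s,a)/\nu(s)$. If $\pi$ mixes slowly, small model errors can move its stationary distribution far from $\lambda$. A natural remedy is to restart about every $\tau$ steps. This costs $D/\tau$ in travel and leaves an error $\sqrt{\kappa\tau}$. Balancing the two gives the following bound.

**Proposition 2.** *Under Asm. 1, one can construct from $(q,\lambda,D,\kappa)$ a one-bit controller with $\|\lambda_\infty-\lambda\|_1\le22\alpha^{2/3}$ almost surely in $p$.*

To reach order $\alpha$, we let runs of different lengths cancel each other's errors. Let $P$ be the real transition matrix of $\pi$. Put $J:=\lceil\log_2(1/\alpha)\rceil\ge2$ and $\tau_j:=2^jD$ for $0\le j\le J$. Let $T_j$ be geometric on $\{0,1,\dots\}$ with mean $\tau_j$, and define
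$$R_j:=\mathbb E\,P^{T_j}=\big(I+\tau_j(I-P)\big)^{-1},\qquad \nu_j:=\nu R_j .$$
Thus $\nu_j$ is the real law of the last state of a run of length $T_j$ started from $\nu$. For $1\le j\le J$, define
$$\theta_j:=\frac{2^j}{2^{J+1}-2},\qquad\Theta_j:=\sum_{i=j}^J\theta_i,\qquad w_j:=\theta_j\nu+\Theta_j(\nu-\nu_{j-1}).$$

**Lemma 4.** *Under Asm. 1, writing $w_j^-$ for the negative part of $w_j$,*
$$\sum_{j=1}^Jw_jR_j=\nu_0,\qquad\|\nu_0-\nu\|_1\le2\alpha,\qquad\|w_j^-\|_1\le12\alpha .$$

The identity says that a mixture dominated by long runs has exactly the occupancy of the shortest runs. Long runs are cheap in travel, and the shortest runs are accurate. The weights are signed, but the term $\theta_j\nu$ absorbs most of their negative part and leaves only $O(2^j\alpha^2/\theta_j)$. Travel at scale $j$ costs about $\theta_j2^{-j}$. Our choice $\theta_j\asymp2^j\alpha$ makes both quantities $O(\alpha)$.

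### 4.3 The Controller

The weights depend on the unknown $p$. However, each coordinate $w_j(y)$ depends on just one unknown number, $\nu_{j-1}(y)$. The controller can measure this number, use it, and forget it.

> **Algorithm 2.** *Input:* $q,\lambda,D,\kappa$. Set $M:=\lceil S/\alpha^2\rceil$ and $B:=SJ(M+1)(5D+\tau_J)/\alpha$. Fix a state $s^\circ$.
>
> Repeat the following round forever, with fresh randomness in every draw.
> 1. Draw $(y,j)$ uniformly from $\mathcal S\times\{1,\dots,J\}$.
> 2. *Measure.* Do the following $M$ times: draw a state from $\nu$, travel to it, and follow $\pi$ for $T_{j-1}$ steps. Let $Z$ count the runs that end at $y$, and put $\widehat w:=\big(\theta_j\nu(y)+\Theta_j(\nu(y)-Z/M)\big)_+$.
> 3. *Act.* Do the following a geometric number of times, with mean $B\widehat w/(\tau_j+1)$: travel to $y$ and follow $\pi$ for $T_j+1$ steps.
> 4. Travel to $s^\circ$.

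**Theorem 3.** *Alg. 2 is a controller with $O(\log(S/\alpha))$ bits. Under Asm. 1, from every initial state of $p$,*
$$\|\lambda_\infty-\lambda\|_1\le104\,\alpha\lceil\log_2(1/\alpha)\rceil\quad\text{almost surely.}$$

Frank-Wolfe methods for such objectives keep a counter for every coordinate (Cheung, 2019; Tarbouriech et al., 2020). Alg. 2 controls all $SA$ coordinates with two counters and the names of two states. It never updates the model.

**Upper bounds in Thm. 1.** Run Alg. 1 with $\delta=1/10$ and $\kappa=\alpha^2/D$. This takes $\widetilde O(Dd/\alpha^2)$ steps. For part 1, take $\alpha=\epsilon/7$ and use Prop. 1. For a general objective, let $\lambda$ maximize $F$ over $\Lambda^{(q)}$. With Prop. 2 the loss is at most $7\alpha+22\alpha^{2/3}$, so $\alpha=(\epsilon/29)^{3/2}$ proves part 2. With Thm. 3 the loss is at most $7\alpha+104J\alpha$, so $\alpha=c\epsilon/\log(1/\epsilon)$ proves part 3. For concave $F$, building Alg. 2 takes one convex program and $S$ shortest-path problems.

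## 5 LOWER BOUNDS

In this section the agent may query any $n$ pairs adaptively, which is at least as powerful as following a trajectory. The parameters satisfy the conditions of Thm. 1.

**Theorem 4.** *Let $b\le cS$. Succeeding on all rewards with $b$-bit controllers and probability $9/10$ requires $n\ge cDSA\min\{\Gamma,S/(b+1)\}/\epsilon^2$.*

The usual two-instance argument is insufficient here, because a controller can distinguish two instances during deployment. We instead build a reward whose optimal policy encodes many more than $b$ unresolved bits, and we make the controller meet them in random order. In particular, the rate of Alg. 2 does not come from relearning the MDP.

**Theorem 5.** *Let $2^b\le cS$. Succeeding with $b$-bit controllers and probability $9/10$ requires $n\ge cD\Gamma SA/\epsilon^3$, even for objectives of the form $F(\lambda)=-\|\lambda-\lambda^\circ\|_1$.*

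In this construction, all trajectories repeatedly pass through one state. A controller can then adapt only the $2^b$ frequencies of its memory values at that state, while the model error has order $S$ independent coordinates. Thms. 4 and 5 complete the proof of Thm. 1.

**Limitations.** The guarantees for nonlinear objectives concern limiting frequencies. The rounds of Alg. 2 have polynomial expected length, but we have not tried to make them short. We do not determine the complexity between $\log_2S-C$ and $C\log(S/\epsilon)$ bits, and for nonlinear objectives with $b=0$ we give only a lower bound. Constants and logarithmic factors are not optimized.

## 6 CONCLUSION

A single trajectory of $\widetilde O(D\Gamma SA/\epsilon^2)$ steps gives a model that supports every Lipschitz long-run objective, and a generative model would not improve this rate. With logarithmically many bits of feedback, nonlinear objectives cost no more exploration than rewards. With $\log_2S-O(1)$ bits, they cost an additional factor $1/\epsilon$.

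## A Proofs in Sects. 2 and 3

**Proof of Lem. 1.** Jensen's inequality gives $p_x\log u\le k(x)+\log q_xu$. Part (a) follows from $\log v\le v-1$.

For (b), condition on the initial state and, after time $\tau$, return to it by a shortest-path policy of $p$. The resulting closed path enters each state as often as it leaves it. Its expected state-action counts therefore form a multiple of an element of $\Lambda^{(p)}$, with total mass at most $\mathbb E\tau+D$. Since $k\ge0$, the claim follows. ∎

**Proof of Lem. 2.** Realize the successors of each pair as an i.i.d. sequence that is read in order. Fix $x$ and $N=2^j-1\ge1$, and let $\widehat p$ be the empirical law of the first $N$ terms. Each possible value $v$ of $\widehat p$ has probability at most $e^{-N\mathrm{KL}(v\|p_x)}$ (Cover and Thomas, 2006, Thm. 11.1.4). At most $(SN)^i$ values have support size $i$. Hence
$$\mathbb P\big(N\,\mathrm{KL}(\widehat p\|p_x)>(\widehat\Gamma+1)\ell\big)\le\sum_{i\ge1}(SN)^ie^{-(i+1)\ell}\le e^{-\ell}=\frac{\delta2^{-j}}{2SA}.$$
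The sum over $x$ and $j\ge1$ is at most $\delta/2$. Suppose that none of these events occurs.

Write $H^2(v,v'):=\sum_s(\sqrt{v(s)}-\sqrt{v'(s)})^2$. This is at most both $\mathrm{KL}(v\|v')$ and $\|v-v'\|_1$. Therefore
$$H^2(p_x,q_x)\le2\mathrm{KL}(\widehat p\|p_x)+2\|\widehat p-q_x\|_1\le\frac{2(\widehat\Gamma+1)\ell}N+\frac4{N+1}\le\frac{8(\widehat\Gamma+1)\ell}{N+1}.$$
The final bound also holds for $N=0$, because $H^2\le2$ and $\ell\ge1$. We now use the inequality $\mathrm{KL}(v\|v')\le(2+\log\|v/v'\|_\infty)H^2(v,v')$ (Birgé and Massart, 1998, Lem. 5). Since $q_x\ge1/(S(N+1))$, the prefactor is at most $3\ell$. ∎

**Proof of Thm. 2.** **First**, we prove correctness on the event of Lem. 2. Consider the quantities at stopping, and let $x=(s,a)$ be any pair with $V(s)\le3/4$. With $y:=(1-\kappa)q_xV$, equation (1) gives
$$\xi(x)+(1-\xi(x))y\le V(s)\le3/4 .$$
So $y\le3/4$ and $\xi(x)<1$. The latter implies $\xi(x)=16\beta(x)\ge16k(x)$. Consequently,
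$$q_xV\le y+\kappa\le V(s)-\xi(x)(1-y)+\kappa\le V(s)-4k(x)+\kappa .$$
Lem. 1(a) with $u:=1+V\in[1,2]$ then yields
$$p_x\log u-\log u(s)\le\kappa-k(x)\qquad\text{whenever }V(s)\le3/4.\tag{2}$$

Suppose that $\{V>3/4\}$ is nonempty. From the last state, where $V\le1/2$, some policy of $p$ enters this set within $D$ expected steps. Summing (2) until entry gives $\log(7/6)\le\kappa D\le1/12$, which is false. So (2) holds at every pair. Its left side has mean zero under any $\mu\in\Lambda^{(p)}$, and hence $\mathcal K(p,q)\le\kappa$.

**Second**, we bound the running time. Suppose that the algorithm plays $x=(s,a)$ and that $k(x)\le\beta(x)$. Then $1/2<V(s)\le\xi(x)+(1-\kappa)q_xV$. Since $\kappa\le1/2$, this gives $q_xV-V(s)\ge\kappa/2-2\xi(x)$. Lem. 1(a) with $u:=2-V\in[1,2]$ yields
$$p_x\log u-\log u(s)\le33\beta(x)-\kappa/4.\tag{3}$$

Fix $n$ and put $L:=\log(2SA(n+1)/\delta)$. During the first $n$ steps, each pair is refreshed at most $2L$ times. After a refresh at count $N$, the pair is played at most $N+1$ times before the next one. Thus $\sum_{t<n}\beta_t(x_t)\le96dL^3$, and $u$ changes at most $2dL$ times.

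Let $\tau$ be the minimum of $n$, the stopping time of the algorithm, and the first time at which some confidence bound fails. Between changes of $u$, the increments of $\log u(s_t)$ telescope to at least $-\log2$. Summing (3) from any time $t_0<\tau$ gives
$$\tfrac\kappa4\,\mathbb E[\tau-t_0\mid\text{history at }t_0]\le33\cdot96\,dL^3+(1+2dL)\log2 .$$
So this conditional expectation is at most $E:=13000\,dL^3/\kappa$. Markov's inequality on consecutive blocks gives $\mathbb P(\tau>i\lceil2E\rceil)\le2^{-i}$.

There is an $n=O\big((d/\kappa)\log^4(SA/(\kappa\delta))\big)$ with $n>\lceil2E\rceil\lceil\log_2(2/\delta)\rceil$. For this $n$, we have $\tau<n$ with probability at least $1-\delta/2$. Together with the event of Lem. 2, this means that the algorithm has stopped. ∎

## B Proofs in Sect. 4

**Proof of Lem. 3.** Fix a goal. Let $T(s)$ be the optimal expected hitting time in $q$, with maximum $T^*=T(s^*)$. We have $T(s)\le1+q_xT$ for all $x=(s,a)$. Equality holds for the shortest-path action outside the goal.

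Apply Lem. 1(a) with $u:=2T^*-T$. The drift of $\log u$ is at most $k(x)+1/T^*$. Sum this along a shortest path of $p$ from $s^*$ to the goal, and use Lem. 1(b):
$$\log2\le2D\kappa+D/T^*\le1/6+D/T^* .$$
Hence $T^*\le2D$.

Next take $u:=T+2D\in[2D,4D]$. While traveling, the drift of $\log u$ is at most $k(x)-1/(4D)$. Let $\tau$ be the travel time, truncated at an arbitrary integer. Then
$$-\log2\le\kappa(\mathbb E\tau+D)-\frac{\mathbb E\tau}{4D}\le\frac1{12}-\frac{\mathbb E\tau}{6D}.$$
So $\mathbb E\tau\le5D$, and monotone convergence removes the truncation. ∎

**Proof of Prop. 1.** Fix an initial state $s_0$. Put $p'_x:=\gamma p_x+(1-\gamma)\delta_{s_0}$, and define $q'$ in the same way. By convexity, $\mathrm{KL}(p'_x\|q'_x)\le k(x)$. The Bellman equation of the model can be written as
$$g+h(s)=\max_a\{r(s,a)+q'_{s,a}h\},$$
where $g\in[0,1]$ is the model's optimal normalized value from $s_0$. The function $h$ is the unnormalized optimal value if $\gamma<1$, and the optimal bias if $\gamma=1$. Optimal policies use only maximizing actions; for $\gamma=1$ this holds because $q$ is positive. The span of $h$ is at most the diameter of $q$ (see Bartlett and Tewari, 2009; Jaksch et al., 2010). It is therefore at most $U:=\min\{2D,1/(1-\gamma)\}$.

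If $\gamma<1$, let $\mu$ be the normalized discounted occupancy of any policy in $p$ from $s_0$. If $\gamma=1$, let $\mu$ be any element of $\Lambda^{(p)}$. In both cases $\mu\in\Lambda^{(p')}$. Also $\langle\mu,k\rangle\le\kappa':=\kappa(1+(1-\gamma)D)$, by Lem. 1(b) with a geometric time or by the definition of $\mathcal K$. Note that $U\kappa'\le3\alpha^2$. Averaging Lem. 1(a) for $(p',q')$ gives, for every positive $u$,
$$\sum_{x=(s,a)}\mu(x)\frac{u(s)-q'_xu}{u(s)}\le\kappa'.\tag{4}$$

Take $u:=1+\eta(h-\min h)$ with $\eta:=\sqrt{\kappa'/U}$. Then $u(s)-q'_xu\ge\eta(r(x)-g)$ and $0\le1-1/u\le\eta U$. So (4) gives
$$\langle\mu,r\rangle-g\le\kappa'/\eta+\eta U\le2\sqrt3\,\alpha\le3.5\alpha.\tag{5}$$
If $\mu$ uses only maximizing actions, take instead $u:=1+\eta(\max h-h)$. Now $u(s)-q'_xu=\eta(g-r(x))$, and the same computation gives $g-\langle\mu,r\rangle\le3.5\alpha$. This proves the first statement.

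For the second, take $\gamma=1$. The minimax theorem and (5) give
$$\min_{\lambda\in\Lambda^{(q)}}\|\mu-\lambda\|_1=2\max_r\min_{\lambda\in\Lambda^{(q)}}\langle\mu-\lambda,r\rangle\le7\alpha.\qquad∎$$

We will use the following elementary bound. If $v\ne0$ is a nonnegative vector and $\lambda$ is a probability vector, then
$$\big\|v/\|v\|_1-\lambda\big\|_1\le2\|v-\lambda\|_1.\tag{6}$$

**Proof of Prop. 2.** Let $T$ be geometric on $\{0,1,\dots\}$ with mean $\tau:=D\alpha^{-2/3}\ge D$. In $q$, start from a fixed state $s^\circ$, travel to a state drawn from $\nu$, and then follow $\pi$. Let $\lambda'$ be the law of $x_T$. The part of $\lambda'$ on which travel has finished is dominated by $\lambda$. The remainder has mass at most $2D/\tau$. Thus $\|\lambda'-\lambda\|_1\le4D/\tau$.

Every discounted occupancy is realized by a stationary policy (Puterman, 1994, Sect. 6.9). Let $\pi'$ realize $\lambda'$ in $q$, and let $\lambda''$ be the law of $x_T$ under $\pi'$ in $p$. The chain rule, data processing and Lem. 1(b) give $\mathrm{KL}(\lambda''\|\lambda')\le2\kappa\tau$. Hence $\|\lambda''-\lambda'\|_1\le2\sqrt{\kappa\tau}$.

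The controller alternates between $T+1$ steps of $\pi'$ and traveling to $s^\circ$. It generates $T$ by coin flips, so it stores only its current mode. The expected counts of one cycle are $(\tau+1)\lambda''$ plus a vector of mass at most $5D$. The renewal-reward theorem and (6) give
$$\|\lambda_\infty-\lambda\|_1\le2\big(9D/\tau+2\sqrt{\kappa\tau}\big)=22\alpha^{2/3}.\qquad∎$$

**Proof of Lem. 4.** Since $\tau_j=2\tau_{j-1}$, we have $R_j^{-1}=2R_{j-1}^{-1}-I$. Hence $\nu_{j-1}R_j^{-1}=2\nu-\nu_{j-1}$, which is the resolvent identity
$$(\nu-\nu_{j-1})R_j=\nu_{j-1}-\nu_j .$$
With $\Theta_{J+1}:=0$, it follows that
$$w_jR_j=\theta_j\nu_j+\Theta_j(\nu_{j-1}-\nu_j)=\Theta_j\nu_{j-1}-\Theta_{j+1}\nu_j .$$
The sum telescopes to $\Theta_1\nu_0=\nu_0$.

Now compare the laws, in $p$ and in $q$, of a run of $\pi$ of length $T_{j-1}$ started from $\nu$. In $q$ the last state has law $\nu$. The chain rule, data processing and Lem. 1(b) give
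$$\mathrm{KL}(\nu_{j-1}\|\nu)\le\kappa(\tau_{j-1}+D)\le2^j\alpha^2.\tag{7}$$
For $j=1$, Pinsker's inequality gives $\|\nu_0-\nu\|_1\le2\alpha$.

Finally, let $f:=\nu_{j-1}/\nu-1$ and $\varphi(v):=(1+v)\log(1+v)-v\ge0$. The left side of (7) equals $\sum_s\nu(s)\varphi(f(s))$. Since $\Theta_j\le1$, we have $w_j^-\le\nu\cdot(f-\theta_j)_+$. For $v\ge\theta_j$, we have $\varphi(v)\ge v^2/(2+v)\ge v\theta_j/3$. Also, $1/\alpha\le2^J<2/\alpha$ implies
$$2^j\alpha/4\le\theta_j\le2^j\alpha.\tag{8}$$
Therefore $\|w_j^-\|_1\le3\cdot2^j\alpha^2/\theta_j\le12\alpha$. ∎

**Proof of Thm. 3.** The controller stores $y$, $j$, the number of measurements made, $Z$, the current destination and the current instruction. Geometric variables are generated by coin flips. Instructions that take no environment step are merged into the initialization or the preceding memory update. There are $O(S^2JM^2)$ memory values, so $O(\log(S/\alpha))$ bits suffice.

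Given $(y,j)$, the count $Z$ is binomial with parameters $M$ and $\nu_{j-1}(y)$. Put $v_j(y):=\mathbb E[\widehat w\mid y,j]$. Then
$$\|v_j-w_j^+\|_1\le\sum_y\sqrt{\nu_{j-1}(y)/M}\le\sqrt{S/M}\le\alpha .$$
By Lem. 4, $\|v_j-w_j\|_1\le13\alpha$. The coordinates of $w_j$ sum to $\theta_j$, so $\|v_j\|_1\le\theta_j+13\alpha$.

Let $\psi$ be the vector of expected state-action counts in a round started at $s^\circ$, multiplied by $SJ/B$. It has three parts.

- *Runs of $\pi$ in step 3.* A run of $T_j+1$ steps from $y$ has expected state counts $(\tau_j+1)R_j(y,\cdot)$. These runs therefore contribute $(\sum_jv_jR_j)(s)\,\pi(a|s)$. By Lem. 4, this vector is within $(13J+2)\alpha$ of $\lambda$.
- *Travel in step 3.* By Lem. 3 and (8), its mass is at most $\sum_j5D\|v_j\|_1/\tau_j\le(5J+65)\alpha$.
- *Steps 2 and 4.* They last at most $(M+1)(5D+\tau_J)$ expected steps. By the choice of $B$, their mass is at most $\alpha$.

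Thus $\|\psi-\lambda\|_1\le(18J+68)\alpha\le52J\alpha$. The first round ends almost surely. Later rounds are i.i.d. with finite positive mean length, so $\lambda_\infty=\psi/\|\psi\|_1$ almost surely. Inequality (6) completes the proof. ∎

## C Proofs in Sect. 5

**The family of MDPs.** We combine slow transitions and routing trees, as in Jaksch et al. (2010), with many weakly perturbed successors, as in Jin et al. (2020). Choose $h$ with $S/32<2^h\le S/16$. The parameters are $\rho,\sigma\in(0,1/2]$, a power of two $G$, and an integer $m\ge1$ with $Gm\le2^h$ and $2m+1\le\Gamma$.

- At the *origin* $o$, action 1 leads to the root of the *main tree*. All other actions lead to the *gate*.
- The main tree is a complete binary tree of depth $h$. In its first $\log_2G$ levels, every action leads to a uniformly random child. This selects one of $G$ subtrees, called *blocks*. Within a block, action 1 goes left and the other actions go right.
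- Block $i$ owns $2m$ *sinks* $(i,l,\pm)$, $1\le l\le m$. At a leaf of this block, a pair $x$ stays in place with probability $1-\rho$. It moves to $(i,l,\pm)$ with probability $\rho(1\pm\sigma\omega_{x,l})/(2m)$. Here $\omega_x=0$ for action 1, and $\omega_x\in\{\pm1\}^m$ is unknown for the other actions.
- At a sink, every action moves to $o$ with probability $\rho$ and otherwise stays.
- At the gate, every action moves to the root of an *address tree* with probability $5/D$ and otherwise stays. The address tree is a balanced, deterministic binary tree. Its exits are all the nodes of the main tree and all the sinks.

There are at most $S$ states. Under any controller, $o$ is reached in bounded expected time from every state. A *cycle* is the path between two consecutive visits to $o$.

Give the unknown signs independent uniform priors. Let $\mathcal D$ be the agent's data, including its internal randomness. In each block $i$, fix an unknown pair $x_i$ with the smallest expected number of queries. Put $\Omega:=(\omega_{x_i,l})_{i,l}\in\{\pm1\}^{Gm}$.

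Each block has $2^h(A-1)/G$ unknown pairs. The KL divergence from a row to its unperturbed version is at most their $\chi^2$ divergence, which is $\rho\sigma^2$. Conditioning on the signs outside $\Omega$ can only increase the mutual information, since they are independent of $\Omega$. Comparing with the MDP in which $\Omega$ is replaced by zero, and using the chain rule, gives
$$I(\Omega;\mathcal D)\le\rho\sigma^2\sum_i\mathbb EN(x_i)\le\frac{\rho\sigma^2nG}{2^h(A-1)}.$$
Consequently,
$$I(\Omega;\mathcal D)\ge\frac{Gm}{10}\quad\Longrightarrow\quad n\ge\frac{cSAm}{\rho\sigma^2}.\tag{9}$$

**Proof of Thm. 4.** Take $\rho:=20/D$ and $\sigma:=100\epsilon$. Let $G$ be the least power of two that is at least $200(b+1)$, and let $m:=\min\{\lfloor(\Gamma-1)/2\rfloor,2^h/G\}$. Our assumptions ensure $m\ge1$ and $(h+1)\rho\le1/2$. Going through $o$ and the gate shows that the diameter is at most $D/2+O(\log S)\le D$. By (9), it suffices to prove $I(\Omega;\mathcal D)\ge Gm/10$.

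**First**, we choose a reward. Given $\mathcal D$, draw two independent posterior samples $\omega^+$ and $\omega^-$. Draw an independent uniform $\zeta\in\{\pm1\}^G$, and let $\omega^\zeta$ agree with $\omega^{\zeta_i}$ on block $i$. The likelihood factorizes over pairs, so the posterior is a product measure. Hence $(\omega^\zeta,\mathcal D)$ has the same law as $(\omega,\mathcal D)$, and the agent's output succeeds in $\omega^\zeta$ with probability at least $9/10$.

Put $u_i:=(\omega^+_{x_i}-\omega^-_{x_i})/2$ and $\Delta_i:=\|u_i\|_1/m\in[0,1]$. Give reward $1$ to $x_i$ and to action 1 at the same leaf. Give reward $(1\pm u_{i,l})/2$ at the sink $(i,l,\pm)$, and reward $0$ everywhere else. This reward does not depend on $\zeta$, so neither does the controller returned for it.

**Second**, we bound the controller's gain in $\omega^\zeta$. A cycle through the gate has expected length at least $4/\rho$ and expected reward at most $2/\rho$. Every other cycle has expected length exactly $h+1+2/\rho\le2.5/\rho$.

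Consider a cycle of the latter kind that enters the main tree with memory $z$. Let $\phi_z(x)$ be the probability that it leaves a leaf by playing $x$. The exit probability is always $\rho$. Therefore $\phi_z$ does not depend on the signs, and $x$ is played $\phi_z(x)/\rho$ times in expectation. The values $\phi_z(x)$ sum to $1/G$ in each block. The expected reward of the cycle, multiplied by $\rho$, is
$$\sum_i\sum_{x\in\text{block }i}\phi_z(x)\Big(r(x)+\frac12+\frac{\sigma\langle\omega^\zeta_x,u_i\rangle}{2m}\Big)\le\frac32+\frac\sigma{2G}\sum_if_z(i)\zeta_i\Delta_i,$$
where $f_z(i):=G\phi_z(x_i)\in[0,1]$.

A policy that knows $\zeta$ attains the right side with $f(i)=\mathbb 1\{\zeta_i=1\}$. Its gain is at least $0.6$. The gain of a recurrent class of the controller is a weighted average of the reward-to-length ratios just computed, and cycles through the gate have ratio at most $1/2$. So $\epsilon$-optimality implies
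$$\min_zY_z\le\frac{5\epsilon}\sigma=\frac1{20},\qquad Y_z:=\frac1G\sum_i\Delta_i\big(\mathbb 1\{\zeta_i=1\}-f_z(i)\zeta_i\big).$$
Since $0\le Y_z\le1$, we obtain $\mathbb E\min_zY_z\le1/20+1/10=3/20$.

**Finally**, condition on everything except $\zeta$. Each $Y_z$ is then an average of $G$ independent variables in $[0,1]$. Its mean is $\bar\Delta/2$, where $\bar\Delta:=\sum_i\Delta_i/G$. Hoeffding's maximal inequality over the $2^b$ memory values gives
$$\mathbb E\min_zY_z\ge\frac{\mathbb E\bar\Delta}2-\sqrt{\frac{b\log2}{2G}}\ge\frac{\mathbb E\bar\Delta}2-\frac1{20}.$$
Thus $\mathbb E\bar\Delta\le2/5$.

A sign with posterior mean $v$ differs between the two samples with probability $(1-v^2)/2$. By Pinsker's inequality, $\mathbb Ev^2/2$ is at most the mutual information between that sign and $\mathcal D$. Summing over the independent signs gives $\mathbb E\bar\Delta\ge1/2-I(\Omega;\mathcal D)/(Gm)$. Hence $I(\Omega;\mathcal D)\ge Gm/10$. ∎

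**Proof of Thm. 5.** Modify the family so that action 1, at leaves and at sinks, moves to $o$ at once. The diameter is then at most $2D/5+O(\log S)\le D$ for any $\rho$. Take $\sigma:=C_0\epsilon$ and $\rho:=C_0\epsilon/D$, with $C_0:=11000$. Let $m:=\min\{\lfloor(\Gamma-1)/2\rfloor,2^h\}$, and let $G$ be the largest power of two with $Q:=Gm\le2^h$. Then $m\ge c\Gamma$ and $Q\ge S/64$, so we may assume $2^b\le Q/50$. By (9), it suffices to prove $I(\Omega;\mathcal D)\ge Q/10$.

**First**, we choose the target. Let $\lambda^\circ$ give mass $1/(G(2-\sigma))$ to each $x_i$, and mass
$$t:=\frac{1-\sigma}{2Q(2-\sigma)}\ge\frac1{6Q}$$
to action 2 at each sink. Under $(2-\sigma)\lambda^\circ$, each sink receives flow $\rho(1\pm\sigma)/(2Q)$ and emits $\rho(1-\sigma)/(2Q)$. Remove each surplus with action 1, and route a total flow $\rho$ from $o$ down the main tree to the leaves of the $x_i$. This balances all states and adds mass at most $(h+2)\rho$. By (6), $\lambda^\circ$ is within $2(h+2)\rho\le\epsilon$ of $\Lambda^{(p)}$, since $D\ge C\log S$.

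An $\epsilon$-optimal controller for $F=-\|\cdot-\lambda^\circ\|_1$ therefore has a stationary law whose state-action marginal $\mu$ satisfies $\|\mu-\lambda^\circ\|_1\le2\epsilon$.

**Second**, we show that such a controller nearly determines $\Omega$. Let $\eta_z$ be the stationary probability of $(o,z)$. The mass of a sink $y$ is
$$\mu(y)=\sum_z\eta_z\,\mathbb E_{o,z}[\text{visits to }y\text{ in one cycle}].$$
Write $\mu(y)=\mu^0(y)+\mu^1(y)+\mu^2(y)$, according to whether $y$ is entered from the address tree, through $x_i$, or through another leaf pair. A stay at a sink lasts at most $1/\rho$ expected steps. The gate and the other leaf pairs have mass at most $2\epsilon$. Hence
$$\sum_y\mu^0(y)\le\frac{10\epsilon}{D\rho}=\frac{10}{C_0},\qquad\sum_y\mu^2(y)\le2\epsilon,\qquad\sum_y|\mu(y)-t|\le2\epsilon.\tag{10}$$

Let $E_z(y)$ be the expected number of visits to $y$ in a cycle from $(o,z)$ when all signs are replaced by zero. These numbers depend only on the controller. Put $\bar\mu(y):=\sum_z\eta_zE_z(y)$.

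A cycle contains at most one transition from a leaf to a sink. Its probability therefore depends on the signs through at most one factor $1\pm\sigma\omega_{x,l}$. For $y=(i,l,+)$, this gives
$$\Big|\mu(y)-\bar\mu(y)-\frac{\sigma\Omega_{i,l}\,\mu^1(y)}{1+\sigma\Omega_{i,l}}\Big|\le2\sigma\mu^2(y).$$
Using $\mu^1\ge t-|\mu-t|-\mu^0-\mu^2$ and $\sigma\le1/2$, we obtain
$$\Omega_{i,l}\big(t-\bar\mu(y)\big)\ge\frac{\sigma t}2-\big(\sigma\mu^0(y)+2\mu^2(y)+2|\mu(y)-t|\big).$$
By (10), the terms in the last parentheses sum to at most $18\epsilon$ over all sinks. Since $\sigma t/2\ge C_0\epsilon/(12Q)$, the left side is positive for all but $216Q/C_0\le Q/50$ indices $(i,l)$.

**Finally**, we count. On success, $\Omega$ is within Hamming distance $Q/50$ of a vector of the form
$$\Big(\operatorname{sign}\big(t-\textstyle\sum_z\eta_zE_z(i,l,+)\big)\Big)_{i,l},\qquad\eta\in\mathbb R^{2^b},$$
where $\operatorname{sign}(0):=-1$. The positivity sets of an affine space of functions of dimension $j$ have VC dimension at most $j$ (Wenocur and Dudley, 1981). By Sauer's lemma, there are at most $\sum_{j\le Q/50}\binom Qj\le e^{Q/10}$ such vectors. The same bound holds for the size of each Hamming ball.

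The objective is fixed, so the controller is a function of $\mathcal D$. Hence, with probability at least $9/10$, $\Omega$ belongs to a set of at most $e^{Q/5}$ vectors that is determined by $\mathcal D$. Fano's inequality and $Q\ge50$ give
$$I(\Omega;\mathcal D)\ge\tfrac9{10}Q\log2-\tfrac15Q-\log2\ge Q/10.\qquad∎$$
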